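# How Far Can an Empirical Bayes Rejection Path Fall Below the Truth? Sharp Finite-Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen (2018) compares false discovery rate (FDR) procedures through their rejection paths, and justifies the parametric empirical Bayes path asymptotically. We ask by how much this path can understate the true Bayesian FDR in a finite sample. The model has a known null and $K$ known alternative components, whose weights are fitted by maximum likelihood with $a$ pseudo-counts on the null. For $K=1$ and $a\ge4$, the largest understatement along the whole path is a factor with mean at most 2, and the constant 2 is optimal. Hence the usual procedure at level $\alpha$ has frequentist FDR at most $2\alpha$. For $K\ge2$, the worst-case FDR has exact order $\min\{1,\alpha K(K+a)^2/a\}$. The inflation is thus cubic in $K$ for a fixed penalty and quadratic for the best one, and it grows again when the penalty is heavy. The upper bounds hold for any number of tests, with no conditions on the component densities, sparsity or identifiability.

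## 1 Introduction

A common way to control the FDR is to fit a two-groups model, compute local fdr's from the fit, and reject the largest set whose average local fdr is at most $\alpha$ (Newton et al., 2004; Sun and Cai, 2007; Stephens, 2017). Wen (2018) calls the sequence of these averages the *rejection path*. He argues that a well-fitted parametric empirical Bayes (PEB) path approaches both the oracle path and a frequentist path, and he plots fitted paths against oracle paths to reveal anti-conservative behavior. This raises a finite-sample question. If the model is correct, how far below the truth can the fitted path lie? Consistency of the fitted density does not settle it, because discoveries occur in the tails, where what matters is relative error.

Earlier guarantees are asymptotic, tied to one model, or concern other procedures. Sun and Cai (2007) prove asymptotic validity given consistent estimates. In the sparse Gaussian sequence model with one fitted weight, Castillo and Roquain (2020) bound the FDR of two thresholding rules. Abraham et al. (2022) treat the averaging rule there, asymptotically and for strong signals. Those two papers allow deterministic signals, which we do not. Finite-sample guarantees are available when the fitted model is placed inside a masking scheme (Lei and Fithian, 2018), and for a threshold based on the Grenander estimator (Soloff et al., 2024). We know of no bound for the unmodified PEB procedure that is uniform in the number of tests and the component densities.

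We give such bounds and show that they are sharp. Section 2 fixes notation, Section 3 states the results, and Section 4 computes an example. Section 5 discusses what remains open. The main proofs are in the appendices.

## 2 Background

### 2.1 Model and notation

There are $m$ independent tests. Test $i$ has a latent label in $\{0,\dots,K\}$ with distribution $\pi=(\pi_0,\dots,\pi_K)$, and label 0 means that its null hypothesis is true. Given label $k$, the observation $z_i$ has a known density $f_{ik}$. For $w$ in the probability simplex $\Delta$, write $f_{i,w}=\sum_kw_kf_{ik}$. The tests are exchangeable when the densities do not depend on $i$. We assume $\pi_0>0$, since otherwise there are no false discoveries.

For a penalty $a>0$, the PEB estimate is

$$\hat\pi\in\arg\max_{w\in\Delta}\Big\{\sum_{i=1}^m\log f_{i,w}(z_i)+a\log w_0\Big\}.\tag{1}$$

This covers the ASH method of Stephens (2017) with a grid fixed in advance; its default is $a=9$. The oracle and fitted local fdr's are

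$$u_i^*=\frac{\pi_0f_{i0}(z_i)}{f_{i,\pi}(z_i)},\qquad \hat u_i=\frac{\hat\pi_0f_{i0}(z_i)}{f_{i,\hat\pi}(z_i)}.$$

By strict concavity of the logarithm, $\hat\pi_0$ and the values $f_{i,\hat\pi}(z_i)$ do not depend on the choice of maximizer.

### 2.2 Rejection paths and their inflation

For a nonempty set $S$ of tests, let $\widehat{\rm BFDR}(S)$ and ${\rm BFDR}^*(S)$ be the averages of $\hat u_i$ and $u_i^*$ over $S$. The second is the conditional mean, given the data, of the false discovery proportion ${\rm FDP}(S)$.

Let $S_k$ index the $k$ smallest $\hat u_i$. The fitted rejection path is $k\mapsto\widehat{\rm BFDR}(S_k)$. The level-$\alpha$ procedure rejects $S_R$, where $R$ is the last index at which the path is at most $\alpha$, and $R=0$ if there is none. As in Wen (2018), the frequentist FDR is the expectation of the FDP over both labels and data.

**DEFINITION 1.** The *inflation* of the fit is

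$$W=\frac{\pi_0}{\hat\pi_0}\max_{i\le m}\frac{f_{i,\hat\pi}(z_i)}{f_{i,\pi}(z_i)}.$$

Since $u_i^*\le W\hat u_i$, we have ${\rm BFDR}^*(S)\le W\,\widehat{\rm BFDR}(S)$ for all $S$ simultaneously. In particular, the entire oracle path lies below $W$ times the fitted path. Conditioning on the data gives

$${\rm FDR}\le\alpha\,E\big[W\mathbf 1_{\{R>0\}}\big],\qquad E\left[\frac{{\rm FDP}(\hat S)}{\widehat{\rm BFDR}(\hat S)}\right]\le EW\tag{2}$$

for any nonempty set $\hat S$ chosen from the data, with $0/0=0$.

## 3 Results

### 3.1 Unknown null proportion

**THEOREM 1.** *Let $K=1$ and $a\ge4$. For all $m$, $\pi$ and component densities, $E(W-1)_+\le1$. Consequently,*

$$EW\le2\qquad\text{and}\qquad{\rm FDR}\le\alpha\{1+\Pr(R>0)\}\le2\alpha.$$

*The bound $EW\le2$ is optimal, even if $W$ is replaced by ${\rm BFDR}^*(S_1)/\widehat{\rm BFDR}(S_1)$.*

*Proof.* See Appendix A for the inequality and Section 4 for optimality. ∎

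**Remark 1.** Under the global null, ${\rm FDR}=\Pr(R>0)$. The probability of any rejection is then at most $\alpha/(1-\alpha)$.

**Remark 2.** By (2), one may inspect the fitted path before deciding where to stop, at the cost of a factor 2. This is post hoc validity in the sense of Grünwald (2024). The $p$-value path has no such property. Its first point is at most $mp_{(1)}$, and $E\{1/(mp_{(1)})\}=\infty$ for independent uniform $p$-values.

### 3.2 Unknown alternative distribution

Put $\Gamma(K,a)=K(K+a)^2/a$.

**THEOREM 2.**

1. *For all $K\ge1$, $a>0$, $m$, $\pi$ and component densities,*
$$EW\le\frac{4(3K+1)(20K+19+a)^2}{a}.$$
2. *There is a universal $c>0$ with the following property. For all $K\ge2$, $a>0$, $\alpha\in(0,1)$ and all sufficiently large $m$, some correctly specified exchangeable model has*
$${\rm FDR}\ge c\min\{1,\alpha\Gamma(K,a)\}.$$

*Thus, for $K\ge2$ and up to universal constants, the suprema over $m$ and over models satisfy*

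$$\sup EW\asymp\Gamma(K,a),\qquad\sup{\rm FDR}\asymp\min\{1,\alpha\Gamma(K,a)\}.$$

*Proof.* See Appendices B and C. The last display follows from (2), letting $\alpha\to0$ for the lower bound on $\sup EW$. ∎

**Remark 3.** The proofs explain the factorization $\Gamma=K\cdot(K+a)\cdot(1+K/a)$. A null outlier has about $K$ components that it might resemble. The fit can assign about $K+a$ expected signals to the location of one outlier. Finally, it can underestimate $\pi_0$ by a factor of about $1+K/a$. These effects can occur together.

**Remark 4.** For $K=1$, increasing $a$ can only increase the $\hat u_i$. For $K\ge2$, a penalty favoring the null can inflate the FDR, because it also moves weight between alternative components. The function $\Gamma$ is smallest at $a=K$, where it equals $4K^2$.

**Remark 5.** In the models of part 2, which vary with $m$, the fitted marginal distribution is within $O(1/m)$ of the truth in total variation. So adequacy of the overall fit, the condition in Theorem 2 of Wen (2018), does not yield FDR control uniformly over models.

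### 3.3 Non-exchangeable data

Suppose the tests fall into $G$ known groups, each with its own unknown null proportion. Fit (1) within each group, and pool all the $\hat u_i$ into one path. Let $W$ be the largest of the group inflations $W_1,\dots,W_G$, so that (2) still holds.

**PROPOSITION 1.** *If $K=1$ and $a\ge4$ in every group, then $\sup EW=G+1$ and*

$$1-e^{-G\alpha}\le\sup{\rm FDR}\le(G+1)\alpha.$$

*Proof.* For the upper bounds, apply Theorem 1 to $W\le1+\sum_j(W_j-1)_+$. The lower bounds are computed next. ∎

## 4 Numerical illustration

Take $G$ groups of $n$ tests with binary observations. Let the probability of a one be $1/y$ under the null and 1 under the alternative, and let every null be true.

A group with no ones has $\hat\pi_0=1$. In a group with $j\ge1$ ones, the likelihood equation shows that each of them has

$$\frac1{\hat u_i}=\max\Big\{1,\frac{j(y-1)}{n-j+a}\Big\}.$$

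Here $W=1/\min_i\hat u_i$, which is the ratio of the true to the fitted path at the first point.

As $y\to\infty$, the probability of no ones tends to 1, and the probability of exactly one is asymptotic to $Gn/y$. Therefore

$$\liminf_{y\to\infty}EW\ge1+\frac{Gn}{n-1+a}.$$

Letting $n\to\infty$ proves that the constants 2 and $G+1$ are optimal. Taking $G=n=1$ shows that the bound $EW\le2$ fails for $a<1$.

Now take $y=1+(n+a)/\alpha$. Any observed one triggers a rejection, so ${\rm FDR}=1-(1-1/y)^{Gn}\to1-e^{-G\alpha}$. At $\alpha=0.05$ the values are as follows.

| Number of groups | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Limiting FDR in this example | 0.049 | 0.095 | 0.221 | 0.393 |
| Upper bound for all models | 0.10 | 0.15 | 0.30 | 0.55 |

## 5 Conclusion and discussion

Fitting mixture weights inflates the Bayesian rejection path by a factor whose mean is bounded independently of the number of tests. The worst case is exactly 2 for one weight and $a\ge4$, and has order $K(K+a)^2/a$ for $K\ge2$ weights.

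Several questions remain. We do not know whether Theorem 1 holds for $1\le a<4$. The constant 2 is optimal for the path, but at a prespecified level we have only placed the best constant between 1 and 2. The constants in Theorem 2 are too crude for numerical calibration. Its extremal models are also artificial, so particular families such as normal scale mixtures may behave better. Finally, all our FDR bounds assume a correct model, and they do not remove the need for the model checks that Wen recommends.

## Appendix A. Proof of Theorem 1

We bound $(W-1)_+$ pointwise by an expression whose mean is at most 1. Leave-one-out certificates of this form were developed by Zhu and Duchi (2026) to prove that certain $p$-values are valid. The certificate below is built from a different quantity, a refitted maximum likelihood estimate.

**Reduction.** Let $Y_i=f_{i1}(z_i)/f_{i,\pi}(z_i)$ and $X_i=Y_i-1$, so that $EX_i\le0$. Substitute $w_0=(1-s)\pi_0$ in (1), and let $\hat\lambda$ maximize

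$$\sum_i\log(1+sX_i)+a\log(1-s)\quad\text{over }s\in[0,1).$$

Put $r=\hat\lambda/(1-\hat\lambda)$. If $\hat\pi_0\ge\pi_0$, then $r=0$ and $W\le1$. Otherwise $W=1+r\max_iY_i$. Since $r$ is nonincreasing in $a$, we may take $a=4$.

Represent the penalty by four extra indices $j=m+1,\dots,m+4$ with $X_j=-1$. Sums over $j$ include these indices, and sums over $i$ do not. Define

$$v_j(s)=\frac{sX_j}{1+sX_j},\qquad0<s<1.$$

Then $v_j(s)$ has the sign of $X_j$, $|v_j(s)|$ is nondecreasing, and $|v_j(s)|(1-s)/s$ is nonincreasing. Also,

$$\frac{v_j(s)}s-\frac{v_j(t)}t=\Big(\frac1s-\frac1t\Big)v_j(s)v_j(t).\tag{3}$$

The function $\{1+\sum_jv_j(s)\}/s$ decreases strictly from $+\infty$ to $-\infty$. Let $\lambda$ be its root, and let $\lambda_i$ be the root when index $i$ is omitted. Put $g=\lambda/(1-\lambda)$ and $g_i=\lambda_i/(1-\lambda_i)$. We prove the deterministic inequality

$$\mathcal S:=1+\sum_iX_ig_i-r\max_iY_i\ge0.\tag{4}$$

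Each $g_i$ is independent of $X_i$, and its defining equation gives $0<g_i\le m/4$. Hence $E(X_ig_i)\le0$, and (4) implies $E(W-1)_+\le1$.

**Step 1: deleting a test.** Write $v_j=v_j(\lambda)\in[-g,1)$, and note that $\sum_iv_i=4g-1$. Define

$$V=\sum_jv_j^2\ge4g^2,\qquad M_i=1+\sum_{j\ne i}v_jv_j(\lambda_i)\ge1,\qquad D_i=M_i+(1+g)v_i.$$

Subtracting the equations for $\lambda_i$ and $\lambda$ and using (3) gives

$$\frac\lambda{\lambda_i}=1+\frac{v_i}{M_i},\qquad\frac g{g_i}=\frac{D_i}{M_i}.\tag{5}$$

Since $X_ig=(1+g)v_i/(1-v_i)$, it follows that

$$X_ig_i=(1+g)v_i+\tau_i,\qquad\tau_i=\frac{(1+g)v_i^2}{1-v_i}\Big(1-\frac{1+g}{D_i}\Big).\tag{6}$$

If $v_i\ge0$, then $g_i\le g$ and $v_jv_j(\lambda_i)\ge v_j^2g_i/g$. If $v_i<0$, then $\lambda_i>\lambda$ and $v_jv_j(\lambda_i)\ge v_j^2$. Using (5) in the first case and $v_i\ge-g$ in the second,

$$D_i\ge\begin{cases}1+V-v_i^2,&v_i\ge0,\\1+V-g-2g^2,&v_i<0.\end{cases}\tag{7}$$

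**Step 2: the negative terms.** Let $\epsilon=2g+2g^2$, and suppose $\tau_i<0$. Then $D_i<1+g$, so $v_i<g/(1+g)$. Thus $(1+g)/(1-v_i)\le(1+g)^2$, and the second bound in (7) holds whatever the sign of $v_i$. It gives

$$0<1+g-D_i\le\epsilon-V,\qquad D_i\ge1-g+2g^2\ge\tfrac78.$$

In particular $4g^2\le V<\epsilon$, so $g<1$. Summing over such $i$, if there are any,

$$\sum_i(-\tau_i)_+\le\tfrac87(1+g)^2(V-4g^2)(\epsilon-V)\le\tfrac87g^2(1-g^2)^2\le2g^2.\tag{8}$$

When $r=0$, (6) and (8) give $\mathcal S=3g+4g^2+\sum_i\tau_i\ge0$.

**Step 3: the largest observation.** Now let $r>0$, and relabel so that $Y_1$ is largest. Then $\sum_jv_j(\hat\lambda)=0$, $X_1>0$ and $\hat\lambda<\lambda_1<\lambda$. Put

$$v=v_1,\qquad\mu=M_1-1,\qquad p=\frac v{v+\mu},\qquad d=(v-p)_+=v\Big(1-\frac1{v+\mu}\Big)_+.$$

Subtracting the equations for $\hat\lambda$ and $\lambda_1$, again by (3), yields

$$X_1(\lambda_1-\hat\lambda)=\Big\{1+\sum_{j\ne1}\frac{v_j(\hat\lambda)}{v_1(\hat\lambda)}\,v_j(\lambda_1)\Big\}^{-1}\ge p.$$

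The inequality holds because $X_j\le X_1$ makes $|v_j(s)|/v_1(s)$ nondecreasing.

Since $g_1-r=(1+g_1)(1+r)(\lambda_1-\hat\lambda)$, we get $X_1g_1-rY_1\ge(1+2r)p-r$. Also, because $r\le g$,

$$r(1-2p)+gv\le g\max\{v,\,1-2p+v\}\le g(1+2d).$$

Combining these bounds with (6) for $i\ge2$,

$$\mathcal S\ge-d+2g(1-d)+4g^2+\sum_{i\ge2}\tau_i.\tag{9}$$

**Step 4: two bounds on $d$.** Let

$$b=\max\{v^2,V-v^2\},\qquad Q=\sum_{j\ne1}\frac{v_j^2}{1-(v_j)_+}.$$

We claim that

$$d\le\frac b{1+b},\qquad d\le\frac{bQ}{1+b}.\tag{10}$$

Since $\lambda_1<\lambda$, we have $\mu\le V-v^2\le b$. The first bound then follows from $d\le\mu/(1+\mu)$.

For the second, considering each sign of $X_j$ shows that

$$|v_j(\lambda_1)|\le\frac{\lambda_1}{\lambda}\,\frac{|v_j|}{1-(v_j)_+}.$$

By (5), this gives $Q\ge\mu(1+\mu+v)/(1+\mu)$.

If $\mu\le1$, then $v+\mu\le1+\mu v$ and $(1+\mu+v)(1+\mu v)\ge(1+\mu)(1+v^2)$. Hence

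$$d\le\frac{\mu v^2}{1+\mu v}\le\frac{v^2Q}{1+v^2}\le\frac{bQ}{1+b}.$$

If $\mu>1$, then

$$d\le1-\frac1{v+\mu}\le\frac{v+\mu}4\le\frac{\mu Q}{1+\mu}\le\frac{bQ}{1+b}.$$

**Step 5: conclusion.** If $b\le\epsilon$, then (10) gives $d\le\epsilon(1-d)\le2g(1-d)+2g^2$. So $\mathcal S\ge0$ by (8) and (9).

If $b>\epsilon$, put $\theta=(b-\epsilon)/(1+b)$. For $i\ge2$, (7) and $v_i\le v$ give $D_i\ge1+g+b-\epsilon$. Therefore $1-(1+g)/D_i\ge\theta$, and $\tau_i\ge\theta v_i^2/\{1-(v_i)_+\}$. By (10),

$$4g^2+\sum_{i\ge2}\tau_i\ge\theta Q+4g^2(1-\theta)\ge d-\frac{\epsilon d}b+\frac{4g^2}{1+b}\ge d-\frac{2g}{1+b}.$$

Since $1-d\ge1/(1+b)$, (9) again gives $\mathcal S\ge0$. ∎

## Appendix B. Proof of Theorem 2, part 1

Let $x_{ik}=f_{ik}(z_i)/f_{i,\pi}(z_i)$. Then $Ex_{ik}\le1$, with equality when $\pi_k>0$. On the $K$-dimensional space spanned by $\mathcal D=\Delta-\pi$, define the linear forms

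$$\xi_i(v)=\sum_kv_k(x_{ik}+1-Ex_{ik}).$$

For $v=w-\pi\in\mathcal D$,

$$1+\xi_i(v)\ge\frac{f_{i,w}(z_i)}{f_{i,\pi}(z_i)}\ge0,\qquad E\xi_i(v)=0,\qquad E|\xi_i(v)|\le2.$$

The function $\psi(s)=s^2/(2+|s|)$ is even and convex. It satisfies $|s|-2\le\psi(s)\le|s|$ and $\psi(4s)\le16\psi(s)$. Put

$$\ell(v)=\sum_i\log\{1+\xi_i(v)\},\qquad N(v)=\sum_iE\psi(\xi_i(v)),\qquad T=\max_{v\in\mathcal D}\Big\{\ell(v)+\frac{N(v)}{16}\Big\}\ge0.$$

**Step 1: a likelihood bound free of $m$.** We show that $Ee^{T/12}\le5^K$. Bounds depending only on dimension go back to Le Cam (1973), and integration over a shrunken simplex is as in Blum and Kalai (1999).

For $s\ge-1$,

$$\sqrt{1+s}\le1+\frac s2-\frac{\psi(s)}4,\qquad\frac1{1+s/2}\le1-\frac s2+\frac{3\psi(s)}2.$$

Independence and Jensen's inequality then give, for $v\in\mathcal D$,

$$Ee^{\ell(v)/2}\le e^{-N(v)/4},\qquad Ee^{-\ell(v/2)/3}\le e^{N(v)/2}.$$

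Let $Z(\beta)=\int_{\mathcal D}e^{-\beta N(v)}dv$. Each of the integrals

$$I_1=\int_{\mathcal D}e^{\ell(v)/2+N(v)/8}dv,\qquad I_2=\int_{\mathcal D}e^{-\ell(v/2)/3-5N(v)/8}dv$$

therefore has mean at most $Z(1/8)$.

Let $v^\circ$ attain $T$. For $q\in\mathcal D$, put $v=(v^\circ+q)/3\in\mathcal D$. Concavity of $\ell$ and convexity of $N$ give

$$\ell(v)\ge\tfrac13\ell(v^\circ)+\tfrac23\ell(q/2),\qquad N(v^\circ)\le16N(\tfrac34v-\tfrac14q)\le12N(v)+4N(q).$$

Integrating over $q$ and applying the Cauchy–Schwarz inequality,

$$3^KI_1\ge e^{T/6}\int_{\mathcal D}e^{\ell(q/2)/3-N(q)/24}dq\ge e^{T/6}\,\frac{Z(1/3)^2}{I_2}.$$

Restricting the integral $Z(1/3)$ to $\frac38\mathcal D$ and using convexity shows that $Z(1/3)\ge(3/8)^KZ(1/8)$. Hence

$$Ee^{T/12}\le\frac{3^{K/2}E\sqrt{I_1I_2}}{Z(1/3)}\le(8/\sqrt3)^K\le5^K.$$

It follows that $\Pr(T>20K+12t)\le e^{-t}$, and so $(ET^2)^{1/2}\le20K+17$.

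Let $T_i$ be defined like $T$, with test $i$ omitted from both $\ell$ and $N$. It obeys the same bound and is independent of $z_i$.

**Step 2: controlling the fit without test $i$.** Put $\hat v=\hat\pi-\pi$, $\rho=\pi_0/\hat\pi_0$ and $r_j=f_{j,\hat\pi}(z_j)/f_{j,\pi}(z_j)$. The derivative of (1) at $\hat\pi$ toward $\pi$ is nonpositive. Thus, for every $i$,

$$a(\rho-1)\le\sum_j(1-1/r_j)\le1+\sum_{j\ne i}\log\{1+\xi_j(\hat v)\}.$$

Test $i$ contributes at most 2 to $N(\hat v)$. Therefore $a\rho+\{1+N(\hat v)\}/16\le T_i+a+2$. By the inequality of arithmetic and geometric means,

$$\rho\{1+N(\hat v)\}\le A_i:=\frac4a(T_i+a+2)^2\quad\text{for every }i.\tag{11}$$

**Step 3: passing to the maximum.** The set $\mathcal C=\{v\in\mathcal D:N(v)\le1\}$ is nonrandom and compact, and it spans the space. Choose $e_1,\dots,e_K\in\mathcal C$ with the largest absolute determinant. By Cramer's rule, every point of $\mathcal C$ has coefficients in $[-1,1]$ in this basis. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

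Let $H_i=\sum_k\psi(\xi_i(e_k))$. It depends only on $z_i$, and $\sum_iEH_i\le K$. By convexity, $\hat v/\{1+N(\hat v)\}\in\mathcal C$. Hence

$$r_i\le1+\{1+N(\hat v)\}\sum_k|\xi_i(e_k)|\le\{1+N(\hat v)\}(1+2K+H_i).$$

With (11), this gives

$$W=\rho\max_ir_i\le(1+2K)A_1+\sum_iA_iH_i.$$

Each $A_i$ is independent of $H_i$, and $EA_i\le4(20K+19+a)^2/a$. Taking expectations finishes the proof. ∎

## Appendix C. Proof of Theorem 2, part 2

**Common construction.** We choose distributions $g_0,\dots,g_K$ on a finite set of cells and a number $n>0$. For $m>n$, set

$$f_k=(1-n/m)\delta_*+(n/m)g_k,$$

where $*$ is an extra point. Observations at $*$ do not affect (1). Write $g_w=\sum_kw_kg_k$. As $m\to\infty$, the cell counts $N_z$ converge in law to independent Poisson variables with means $ng_\pi(z)$. It suffices to bound probabilities in this limit.

Let $M=\sum_zN_z$ and $U_k=\sum_zN_zg_k(z)/g_{\hat\pi}(z)$, summing over occupied cells. The optimality conditions for (1) are

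$$U_0+a/\hat\pi_0=M+a,\qquad U_k\le M+a\quad(k\ge1),\tag{12}$$

with equality whenever $\hat\pi_k>0$.

The cells include $B,s_1,\dots,s_J$, and we set

$$g_0(B)=\tfrac12-J\eta,\qquad g_0(s_k)=\eta,\qquad g_k=(1-\epsilon)\delta_B+\epsilon\delta_{s_k}\quad(1\le k\le J).$$

No other component puts mass on any $s_k$. Let $\mathcal E$ be the event that $s_1,\dots,s_J$ together contain exactly one observation, and call its cell $s_k$.

On $\mathcal E$, we have $\hat\pi_l=0$ for $1\le l\le J$ with $l\ne k$, since moving that weight to $k$ would increase the likelihood. By (12) and the definition of the fitted local fdr,

$$g_{\hat\pi}(B)\ge\frac{(1-\epsilon)N_B}{M+a},\qquad\hat u(s_k)\le\frac{\hat\pi_0\eta}{\hat\pi_k\epsilon}.\tag{13}$$

If $\hat u(s_k)\le\alpha$, then $R>0$.

**Case 1: $a\le K/512$.** Let $J=\lfloor K/2\rfloor$ and $L=K-J$. Add cells $c_1,\dots,c_L$, each with null mass $1/(2L)$. Let the remaining $L$ components be the point masses at these cells. Take

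$$\pi_0=1,\qquad n=\frac L2,\qquad\epsilon=\frac14,\qquad\eta=\min\Big\{\frac{\alpha L}{1536a},\frac1{8JL}\Big\}.$$

By Markov's inequality, at most $L/2$ of the $c_l$ are occupied with probability at least $1/2$. Since $EN_B\ge L/8$, the Paley–Zygmund inequality gives $N_B\ge L/16$ with probability at least $1/36$. These two events and $\mathcal E$ are independent. Suppose that all three occur.

On the occupied cells,

$$g_0\le\frac23g_k+\frac1{2L}\sum_{l:\,c_l\text{ occupied}}\delta_{c_l}.$$

By (12), $U_0\le\frac{11}{12}(M+a)$, and so $\hat\pi_0\le12a/(M+a)$. Since $g_{\hat\pi}(B)\le\hat\pi_0/2+3\hat\pi_k/4$ and $a\le L/256$, (13) yields

$$\hat\pi_k\ge\frac{N_B-8a}{M+a}\ge\frac L{32(M+a)},\qquad\hat u(s_k)\le\frac{1536a\eta}L\le\alpha.$$

All nulls are true, so the limiting FDR is at least $\Pr(\mathcal E)/72$. Here $\Pr(\mathcal E)=\nu e^{-\nu}$, where

$$\nu=nJ\eta=\min\Big\{\frac{\alpha JL^2}{3072a},\frac1{16}\Big\}.$$

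The claim follows because $JL^2\ge K^3/12$ and $\Gamma(K,a)\le4K^3/a$.

**Case 2: $a>K/512$.** Let $J=K-1$, add one cell $A$ with null mass $1/2$, and let $g_K=\frac14\delta_A+\frac34\delta_B$. For a constant $C$, take

$$\pi_0=\pi_K=\frac12,\qquad n=Ca,\qquad\epsilon=\frac1{5C},\qquad\eta=\min\Big\{\frac{\alpha\epsilon}{13},\frac\epsilon{Jn}\Big\}.$$

Since $n>C/256$, a large universal $C$ ensures that $\epsilon\le0.01$, $J\eta\le\epsilon$ and $a+1\le n/20$. Then $EN_A=0.375n$ and $0.62n\le EN_B\le0.625n$. Increasing $C$ if necessary, Chebyshev's inequality shows that

$$N_A\le0.4n,\qquad0.6n\le N_B\le0.65n$$

with probability at least $1/2$. Suppose this event and the independent event $\mathcal E$ both occur. Then $M+a\le1.1n$.

We have $g_K\le\frac12g_0+(\frac12+2\epsilon)g_k$, and (12) gives $U_0\le M$. Therefore

$$U_K\le M+a-\frac a2+2\epsilon(M+a)<M+a,$$

which forces $\hat\pi_K=0$. Now (13) gives

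$$\frac{1+\hat\pi_k}2\ge g_{\hat\pi}(B)\ge\frac{0.99\times0.6}{1.1}=0.54.$$

Hence $\hat\pi_k>1/13$ and $\hat u(s_k)\le13\eta/\epsilon\le\alpha$.

Every oracle local fdr in this model is at least $1/3$, so the limiting FDR is at least $\Pr(\mathcal E)/6$. This time $\Pr(\mathcal E)=\nu e^{-\nu}$ with

$$\nu=\frac{nJ\eta}2=\min\Big\{\frac{\alpha aJ}{130},\frac\epsilon2\Big\}.$$

The claim follows because $J\ge K/2$ and $\Gamma(K,a)\le513^2Ka$. ∎
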